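# Local Input-to-State Safety Under Lipschitz Feedback: An Exact Linear-Gain Test on Compact Sets of Positive Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines when a controller that keeps a set safe can be corrected so that small disturbances cause at most proportional safety violations. We consider $C^2$ control-affine systems, closed convex input sets, locally Lipschitz state feedback, and compact safe sets of positive reach, which may have corners. No barrier inequality is assumed. A correction acting only outside the safe set exists if and only if a number $\Gamma$, computed along singular boundary trajectories, is finite. For smooth systems with smooth boundaries and unconstrained inputs, the damping controller of Kolathaya and Ames has small-disturbance gain exactly $\Gamma$. If the given controller is also smooth, and the largest order of contact of the damped trajectories with the boundary is $2r+1\ge3$, then input disturbances of size $\delta$ cause violations $O(\delta^{2+1/r})$, in place of the known $O(\delta^2)$. Under a rank condition at the singular boundary points, no locally Lipschitz feedback improves either the constant $\Gamma$ or this exponent.

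## I. Introduction

Control barrier functions (CBFs) enforce safety by making a set $\mathcal C=\{h\ge0\}$ forward invariant [1]. Disturbances can destroy invariance, and *input-to-state safety* (ISSf) was introduced in [2] to quantify the loss. The basic construction is due to Kolathaya and Ames [3, Theorem 2], following Sontag [4]. If a controller $k$ satisfies $\dot h\ge-\alpha(h)$ on a neighborhood of $\mathcal C$, with $\alpha$ of extended class $\mathcal K$, then the damping controller $k+L_gh^T$ satisfies $\dot h\ge-\alpha(h)-|d|^2/4$ under an input disturbance $d$. For linear $\alpha$, the violation is $O(\|d\|_\infty^2)$.

This construction has since been made tunable [5] and strengthened to give exact invariance under small disturbances [6]. It has also been extended to unmatched disturbances [7] and to input constraints [8]. These works assume a strict barrier inequality, so that some input points strictly inward at every boundary point. Strictness can fail for energy sublevel sets, and for maximal safe sets under input bounds. Krstic [9] allows a nonstrict inequality and assigns the gain, but his feedback need not be Lipschitz where $L_gh=0$. All of these conditions are sufficient ones, stated for a given barrier function. Converse theorems such as [10], [11] produce barrier functions from a safety property that is already assumed.

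Two questions remain. When does invariance alone allow ISSf to be achieved, and how small can the violation be made? The objective of this letter is to address them for compact sets, small disturbances and locally Lipschitz feedback. We obtain three results.

1. For sets of positive reach and closed convex input sets, a safeguarding controller $k$ can be corrected outside $\mathcal C$ to have a linear gain against unmatched disturbances if and only if $\Gamma(k)<\infty$ (Theorem 1). The barrier function is a conclusion of the theorem.
2. For smooth systems with smooth boundaries and unconstrained inputs, the controller of [3] has linear gain exactly $\Gamma(k)$. When this is finite, its quadratic bound for input disturbances holds even if $h$ is not a CBF (Theorem 2).
3. If, in addition, $k$ is smooth and the largest order of contact is $2r+1\ge 3$, the exponent $2$ improves to $2+1/r$ (Theorem 3).

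Under a rank condition, the constant in 2) and the exponent in 3) are optimal among all locally Lipschitz controllers.

Several ingredients come from earlier work. Boundary trajectories with an adjoint vector appear in the theory of barriers of De Doná and Lévine [12]. Our test is an analogue, for sets, of the Hautus test and of Smirnov's adjoint criteria at an equilibrium [13]. Using a distance in an adapted metric as a Lyapunov function comes from transverse stability [14] and control contraction metrics [15], and the latter also work with the dual metric. For linear dissipative systems, $r$ is the hypocoercivity index, whose link with the order $2r+1$ is shown in [16].

Sections II and III contain preliminaries on safe sets and on ISSf. The exact test is proved in Section IV. Section V treats the optimal gains and ends with examples.

## II. Preliminary on safe sets

We consider the system

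$$\dot x=f(x)+g(x)\big(u+d(t)\big)+w(t),\tag{1}$$

where $x\in\mathbb R^n$, the maps $f,g$ are $C^2$, and $u$ lies in a nonempty closed convex set $\mathbb U\subseteq\mathbb R^m$. The input disturbance $d$ and the unmatched disturbance $w$ are measurable and essentially bounded.

A *controller* is a locally Lipschitz map $\mathbb R^n\to\mathbb U$. It is *safeguarding* if it renders $\mathcal C$ forward invariant when $d=0$ and $w=0$.

**Notation.** We write $|x|_{\mathcal C}$ for the distance to $\mathcal C$, $\Pi_{\mathbb U}$ for the projection onto $\mathbb U$, and $s_+=\max\{s,0\}$. The letter $c$ denotes positive constants that may change from line to line. The symbol $\asymp$ means that each side is bounded by a constant times the other. We use the following consequence of compactness twice.

**(P)** If $a_1,a_2$ are continuous on a compact set, $a_2\ge0$, and $a_1>0$ wherever $a_2=0$, then $a_1+Ma_2>0$ for all large $M$.

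### A. Sets of positive reach

For $x\in\mathcal C$, the normal cone $N(x)$ consists of the vectors $p$ such that $p\cdot(y-x)\le o(|y-x|)$ as $y\to x$ in $\mathcal C$. It is closed and convex. Throughout, $\mathcal C$ is nonempty, compact and of *positive reach* [17]. This means that, for some $\rho>0$,

$$p\cdot(y-x)\le\frac{|p|}{2\rho}|y-x|^2\qquad\text{for all }x,y\in\mathcal C,\ p\in N(x).\tag{2}$$

In particular, $N$ has closed graph. The class includes all compact convex sets. It also includes all compact sets defined by finitely many $C^2$ inequalities whose active gradients are positively linearly independent.

### B. Singular arcs

The normals along which no input points strictly inward form the closed convex cone

$$K(x)=\{p\in N(x):p\cdot(f(x)+g(x)u)\ge0\ \text{ for all }u\in\mathbb U\}.$$

This map also has closed graph. We define the compact sets

$$\Sigma=\{(x,p):x\in\mathcal C,\ p\in K(x),\ |p|=1\},\qquad \mathcal S=\{x\in\mathcal C:K(x)\ne\{0\}\}.$$

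Given a safeguarding controller $k$, put $F=f+gk$ and $A=Df+\sum_ik_iDg_i$, where $g_i$ are the columns of $g$. Invariance gives $p\cdot F(x)\le0$ for $p\in N(x)$. Therefore

$$p\cdot g(x)(u-k(x))\ge0\qquad\text{for all }p\in K(x),\ u\in\mathbb U.\tag{3}$$

**Definition 1.** *A **singular arc** of $k$ is a solution of*

$$\dot x=F(x),\qquad\dot p=-A(x)^Tp\tag{4}$$

*on an interval $[0,T]$, $T>0$, such that $x(t)\in\mathcal C$ and $0\ne p(t)\in K(x(t))$ for all $t$. The **singular gain** of $k$ is*

$$\Gamma(k)=\sup\frac1{|p(T)|}\int_0^T|p(t)|\,dt,$$

*where the supremum runs over all singular arcs. If there are none, $\Gamma(k)=0$.*

## III. Preliminary on input-to-state safety

We measure violations by distance, so that they do not depend on a function representing $\mathcal C$.

**Definition 2.** *For a controller $\kappa$, let $\gamma^d_\kappa(\delta)$ be the supremum of $|x(t)|_{\mathcal C}$ over all $t\ge0$ and all solutions of (1) with $u=\kappa(x)$, $x(0)\in\mathcal C$, $\|d\|_\infty\le\delta$ and $w=0$. Define $\gamma^w_\kappa(\delta)$ in the same way, with $\|w\|_\infty\le\delta$ and $d=0$. The set $\mathcal C$ is **locally ISSf with linear gain** under $\kappa$ if*

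$$G(\kappa):=\limsup_{\delta\downarrow0}\gamma^w_\kappa(\delta)/\delta<\infty.$$

The states reachable from $\mathcal C$ under disturbances of size at most $\delta$ form a forward invariant enlargement of $\mathcal C$, and the gains measure its width. Note that $G(\kappa)<\infty$ forces $\kappa$ to be safeguarding.

The next example shows why a criterion other than the barrier inequality is needed.

**Example 1.** Let $n\ge2$, $h=(1-|x|^2)/2$, and

$$\dot x=Jx-\psi(x)h(x)x+Bu,\qquad u\in\mathbb R,\tag{5}$$

with $J$ skew-symmetric, $B\neq0$ and $\psi$ smooth. Here $L_fh=\psi|x|^2h$ and $L_gh=-B^Tx$, so $k=0$ is safeguarding for the unit ball.

Suppose that $\psi>0$ at some unit vector orthogonal to $B$. Just outside the ball, on the ray through that vector, $L_gh=0$ and $L_fh<0$. Hence $h$ is not a CBF on any neighborhood of $\mathcal C$, and [3, Theorem 2] does not apply to $h$. Example 3 will show that some of these systems admit a gain better than quadratic, while others admit no linear gain at all.

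We first show that singular arcs limit what feedback can do.

**Lemma 1.** *If $k$ is safeguarding and the controller $\kappa$ agrees with $k$ on $\mathcal S$, then $G(\kappa)\ge\Gamma(k)$.*

*Proof.* Fix a singular arc $(z,p)$ on $[0,T]$. Since $z$ stays in $\mathcal S$, it is also an undisturbed trajectory under $\kappa$. Let $x$ be the trajectory under $\kappa$ with $x(0)=z(0)$, $d=0$ and $w=\delta p/|p|$. By Gronwall's inequality, for small $\delta$ it exists on $[0,T]$ and $\xi=x-z=O(\delta)$. As $\kappa$ is locally Lipschitz,

$$\dot\xi=A(z)\xi+g(z)\big(\kappa(x)-k(z)\big)+w+O(\delta^2).$$

By (3) and (4), $\frac{d}{dt}(p\cdot\xi)\ge\delta|p|-O(\delta^2)$.

Let $y\in\mathcal C$ be nearest to $x(T)$. Then $|y-z(T)|=O(\delta)$, so (2) gives $p(T)\cdot(y-z(T))\le O(\delta^2)$. Hence

$$|p(T)|\,|x(T)|_{\mathcal C}\ge p(T)\cdot\xi(T)-O(\delta^2)\ge\delta\int_0^T|p|\,dt-O(\delta^2).$$

Divide by $\delta|p(T)|$ and let $\delta\downarrow0$. ∎

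## IV. Input-to-state safe barrier functions from safeguarding controllers

We now show that singular arcs are the only obstruction. The first step is to find a convex function of $p$ that increases along (4) at every point of $\Sigma$. Denote the derivative along (4) by

$$\mathcal LH=\partial_xH\cdot F-\partial_pH\cdot A^Tp.$$

**Lemma 2.** *If $\Gamma(k)<\infty$, there exist $\omega>0$ and a $C^1$ function $H:\mathbb R^n\times\mathbb R^n\to\mathbb R$, smooth on $\{p\ne0\}$, such that:*

- *$H(x,sp)=s^2H(x,p)$ for all $s\ge0$;*
- *$H(x,p)-\omega|p|^2$ is nonnegative and convex in $p$;*
- *$\mathcal LH>0$ on $\Sigma$.*

*Proof.* Multiply $F$ and $A$ by a smooth compactly supported cutoff equal to one near $\mathcal C$. Then (4) has a complete, locally Lipschitz flow $\Phi_t(x,p)=(x(t),p(t))$, and $p(t)$ is linear in $p$.

*Step 1: long singular arcs expand.* We use Datko's classical argument. Put $\Gamma'=\Gamma(k)+1$. Initial pieces of a singular arc are singular arcs, so $I(t)=\int_0^t|p|$ satisfies $I\le\Gamma'\dot I$. For an arc of length $T\ge1$, we also have $I(1)\ge e^{-\|A\|_\infty}|p(0)|$. Therefore

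$$\Gamma'|p(T)|\ge I(T)\ge e^{(T-1)/\Gamma'-\|A\|_\infty}|p(0)|.$$

Fix $T$ so large that every singular arc on $[0,T]$ has $|p(T)|>|p(0)|$.

*Step 2: a penalty for leaving the cones.* Let $K(x)^\circ=\{v:p\cdot v\le0\text{ for all }p\in K(x)\}$. The distance from $v$ to $K(x)^\circ$ equals $\max\{p\cdot v:p\in K(x),|p|\le1\}$, which is upper semicontinuous in $x$. Thus $K^\circ$ is lower semicontinuous on $\mathcal C$, with nonempty closed convex values. By Michael's theorem [18], such a map has a continuous selection through any prescribed point of its graph.

Consider the compact set $E=\{(x,p)\in\Sigma:|p(T)|\le1\}$. By Step 1, each trajectory from $E$ has $p(t_1)\notin K(x(t_1))$ for some $t_1\in[0,T]$. Separation then gives a continuous selection $v$ of $K^\circ$ with $p(t_1)\cdot v(x(t_1))>0$. The same strict inequality holds for nearby initial points. We can therefore choose finitely many selections $v_j$ such that

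$$\chi(x,p)=M_0\sum_j\big(p\cdot v_j(x)\big)_+,\qquad M_0>0,$$

has a positive integral over $[0,T]$ along every trajectory from $E$. Also, $\chi=0$ on $\Sigma$. By (P), for large $M_0$,

$$R(x,p):=|p(T)|-|p|+\int_0^T\chi(\Phi_t(x,p))\,dt-T\chi(x,p)>0\quad\text{on }\Sigma.\tag{6}$$

Only the values of $v_j$ on $\mathcal C$ enter (6). Hence (6) persists when the $v_j$ are replaced by polynomial fields that are sufficiently close on $\mathcal C$. After this replacement, define on $\mathbb R^{2n}$

$$W(x,p)=\int_0^T\Big(|p(t)|+(T-t)\chi(\Phi_t(x,p))\Big)dt.$$

This function is locally Lipschitz, positive for $p\ne0$, and convex and positively homogeneous in $p$. Its derivative along the flow is $R$. Consequently $\mathcal L(W^2)=2WR$ wherever $W^2$ is differentiable, which is almost everywhere.

*Step 3: smoothing.* Let $(\xi,Z)\in\mathbb R^n\times\mathbb R^{n\times n}$ be random, with a smooth compactly supported density. Put

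$$H(x,p)=\mathbb E\big[W^2(x+\omega\xi,\ p+\omega Zp)\big]+\omega|p|^2.$$

The first two listed properties are immediate.

Near any $p_0\neq0$, write $p=P(p)p_0$ with the invertible matrix $P(p)=\mathrm{Id}+(p-p_0)p_0^T/|p_0|^2$. Take $x+\omega\xi$ and $(\mathrm{Id}+\omega Z)P(p)$ as new integration variables. All dependence on $(x,p)$ then lies in the density and the Jacobian. Thus $H$ is smooth for $p\ne0$, and homogeneity makes it $C^1$ at $p=0$.

For $p\ne0$, the point $(x',p')=(x+\omega\xi,p+\omega Zp)$ has a density, so we may differentiate under the expectation. The vector field in (4) is locally Lipschitz and $\nabla(W^2)$ is locally bounded. Hence

$$\mathcal LH(x,p)=\mathbb E\big[2(WR)(x',p')\big]+O(\omega)$$

uniformly on $\Sigma$. By (6) and continuity of $WR$, this is positive for small $\omega$. ∎

We can now state the main result.

**Theorem 1.** *Consider (1) with $f,g\in C^2$ and $\mathbb U$ closed and convex. Let $\mathcal C$ be compact and of positive reach, and let $k$ be a safeguarding controller. The following are equivalent.*

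*(a) $\Gamma(k)<\infty$.*

*(b) Some controller $\kappa$ equal to $k$ on $\mathcal C$ has $G(\kappa)<\infty$.*

*(c) There exist a controller $\kappa$ equal to $k$ on $\mathcal C$, an open set $\mathcal D\supset\mathcal C$, constants $\lambda,c>0$, and $V\in C^1(\mathcal D)$ with $V\asymp|x|_{\mathcal C}^2$, such that for all $x\in\mathcal D$ and all $d,w$,*

$$\nabla V\cdot\big(f+g(\kappa+d)+w\big)\le-\lambda V+c\big(|d|^2+|w|^2\big).\tag{7}$$

*In particular, some controller renders $\mathcal C$ locally ISSf with linear gain if and only if some safeguarding controller has finite singular gain.*

*Proof.* Under (c), for small disturbances the set

$$\{x\in\mathcal D:V(x)\le c(\|d\|_\infty^2+\|w\|_\infty^2)/\lambda\}\tag{8}$$

is compact and forward invariant. This gives (b). Lemma 1 shows that (b) implies (a). The last assertion follows from the equivalence, because a controller with finite $G$ is safeguarding. It remains to prove that (a) implies (c).

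*Step 1: the function $V$.* Take $H$ from Lemma 2, and restrict $x$ to a bounded neighborhood of $\mathcal C$. Define

$$L(x,v)=\max_p\{p\cdot v-H(x,p)\},\qquad V(x)=\min_{y\in\mathcal C}L(x,x-y).$$

We use Danskin's theorem [19]: an extremum over a compact set of a $C^1$ family of functions is differentiable wherever the optimizer is unique, and its gradient is that of the optimal function.

By strong convexity, the maximizer defining $L$ is unique, locally bounded and determined by $v=\partial_pH(x,p)$. So $L$ is $C^1$, with $\partial_vL=p$ and $\partial_xL=-\partial_xH$. Homogeneity gives $|p|\asymp|v|$ and $L\asymp|v|^2$, whence $V\asymp|x|_{\mathcal C}^2$.

If $y$ is a minimizer defining $V(x)$ and $p=\partial_vL(x,x-y)$, then first-order optimality and the preceding bounds give

$$p\in N(y),\qquad x-y=\partial_pH(x,p),\qquad|p|\asymp|x-y|\asymp|x|_{\mathcal C}.\tag{9}$$

Take two such triples $(x,y,p)$ and $(x',y',p')$, with differences $\Delta x,\Delta y,\Delta p$. By homogeneity, $\partial_pH$ is locally Lipschitz, so $|\Delta y|\le c(|\Delta x|+|\Delta p|)$. Strong convexity, (9) and (2) give

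$$2\omega|\Delta p|^2\le c|\Delta p||\Delta x|-\Delta p\cdot\Delta y\le c|\Delta p||\Delta x|+\frac{|p|+|p'|}{2\rho}|\Delta y|^2.$$

On a small neighborhood $\mathcal D$ of $\mathcal C$, the factor $|p|+|p'|$ is small, and we obtain $|\Delta p|+|\Delta y|\le c|\Delta x|$. Hence $y=y(x)$ and $p=p(x)$ are unique and Lipschitz on $\mathcal D$. It follows that $V$ is $C^1$ there, with

$$\nabla V=p-\partial_xH(x,p).$$

*Step 2: the controller.* Fix $\bar u>\max_{\mathcal C}|k|$. On the compact set $\{(y,q):y\in\mathcal C,\ q\in N(y),\ |q|=1\}$, define

$$\zeta(y,q)=-\min\{q\cdot(f(y)+g(y)u):u\in\mathbb U,\ |u|\le\bar u\}.$$

This function is continuous, and it is nonnegative because $q\cdot F(y)\le0$. If $\zeta(y,q)=0$, then $k(y)$ is a local minimizer over $\mathbb U$, with value zero. By convexity it is a global minimizer, so $(y,q)\in\Sigma$. By (P), there are $M,c_0>0$ such that

$$\mathcal LH(y,q)+\frac{M}{8\bar u^2}\zeta(y,q)^2\ge2c_0\tag{10}$$

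on the whole of this compact set. Fix $M$, and define on $\mathcal D$

$$\kappa(x)=\Pi_{\mathbb U}\big(k(y)-Mg(y)^Tp\big),\qquad y=y(x),\ p=p(x).\tag{11}$$

This map is Lipschitz. A Lipschitz extension followed by $\Pi_{\mathbb U}$ defines it on $\mathbb R^n$. On $\mathcal C$ we have $y=x$ and $p=0$, so $\kappa=k$ and (7) is trivial.

*Step 3: the decrease.* Let $x\in\mathcal D\setminus\mathcal C$, $q=p/|p|$ and $e=\kappa(x)-k(y)=O(|p|)$. By (9), Taylor's formula and homogeneity,

$$\begin{aligned}
f(x)+g(x)\kappa(x)&=F(y)+g(y)e+A(y)\partial_pH(y,p)+O(|p|^2),\\
\nabla V(x)&=p-\partial_xH(y,p)+O(|p|^3).
\end{aligned}$$

Since $\partial_xH=O(|p|^2)$, it follows that

$$\nabla V\cdot(f+g\kappa)=p\cdot\big(F(y)+g(y)e\big)-|p|^2\mathcal LH(y,q)+O(|p|^3).\tag{12}$$

By (11), $e$ minimizes $p\cdot g(y)e+|e|^2/(2M)$ over $\mathbb U-k(y)$. Let $u^*$ attain $\zeta=\zeta(y,q)$, and put $\theta=M|p|\zeta/(4\bar u^2)$. After shrinking $\mathcal D$, we have $\theta\le1$. Comparing $e$ with $\theta(u^*-k(y))$, and using $p\cdot F(y)\le0$, gives

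$$p\cdot\big(F(y)+g(y)e\big)\le-\theta|p|\zeta+\frac{2\theta^2\bar u^2}{M}=-\frac{M\zeta^2}{8\bar u^2}|p|^2.$$

By (10) and (12), $\nabla V\cdot(f+g\kappa)\le-c_0|p|^2$ after shrinking $\mathcal D$ again. Since $|\nabla V|\le c|p|$ and $V\asymp|p|^2$, Young's inequality yields (7). ∎

**Remark 1.** By (7), $-V$ satisfies an ISSf barrier inequality, and (8) is the corresponding enlarged safe set. Unlike the barrier functions of [3], $-V$ vanishes on all of $\mathcal C$. The controller (11) respects the input constraint and leaves the behavior inside $\mathcal C$ unchanged.

**Remark 2.** If $\mathbb U=\mathbb R^m$, singular arcs satisfy $g^Tp\equiv0$. This settles the test in two common cases.

- For a fully actuated mechanical system, the velocity component of $p$ vanishes, and then (4) makes the position component vanish too. So $\Gamma=0$.
- For a stabilizable linear system, $p$ stays in an invariant subspace on which $A^T$ is Hurwitz, and $p(t)=e^{A^T(T-t)}p(T)$. So $\Gamma<\infty$.

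In both cases, every compact set of positive reach that has a safeguarding controller can be made locally ISSf with linear gain.

## V. Optimal gains and the damping controller

Throughout this section, except in Example 2, we assume the following.

**(A)** $\mathbb U=\mathbb R^m$, the maps $f,g,h$ are $C^\infty$, the set $\mathcal C=\{h\ge0\}$ is compact, $\nabla h\ne0$ on $\{h=0\}$, and $k$ is a safeguarding controller.

Fix any $\epsilon>0$ and put

$$b=L_gh^T,\qquad\kappa_\epsilon=k+\epsilon b,\qquad F_\epsilon=f+g\kappa_\epsilon,\qquad Q=L_{F_\epsilon}h.$$

Thus $\kappa_\epsilon$ is the controller of [3]. Under (A),

$$\mathcal S=\{x\in\partial\mathcal C:b(x)=0,\ L_fh(x)=0\}.$$

On $\partial\mathcal C$ we have $Q\ge\epsilon|b|^2$, and $Q$ vanishes there exactly on $\mathcal S$. Also, $\kappa_\epsilon=k$ on $\mathcal S$. We say that the *rank condition* holds at $x_0\in\mathcal S$ if $\nabla h,\nabla b_1,\dots,\nabla b_m$ are linearly independent at $x_0$.

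### A. Unmatched disturbances

Let $x_0\in\mathcal S$. Since $b(x_0)=0$, we have $Q=L_fh+b\cdot k(x_0)+O(|x-x_0|^2)$. Moreover, $x_0$ minimizes $Q$ on $\partial\mathcal C$. So there is a continuous multiplier $a:\mathcal S\to\mathbb R$ with

$$\nabla L_fh+\sum_ik_i\nabla b_i=(\nabla^2h)F+A^T\nabla h=a\nabla h\quad\text{on }\mathcal S.\tag{13}$$

By (13), the singular arcs are exactly the trajectories of $F$ in $\mathcal S$, with $p(t)$ a constant positive multiple of $-e^{-\int_0^ta}\nabla h(x(t))$. Therefore

$$\Gamma(k)=\sup\frac{1}{|\nabla h(x(T))|}\int_0^Te^{\int_t^Ta(x(s))ds}\,|\nabla h(x(t))|\,dt,\tag{14}$$

where the supremum runs over those trajectories.

**Theorem 2.** *Under (A), the following hold for every $\epsilon>0$.*

*(i) If $\Gamma(k)<\infty$, there exist a smooth function $\varphi$, a piecewise linear extended class $\mathcal K$ function $\alpha$, and $c>0$ such that $\tilde h=e^\varphi h$ satisfies*

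$$\nabla\tilde h\cdot(F_\epsilon+gd+w)\ge-\alpha(\tilde h)-c|d|^2-c|w|\tag{15}$$

*on a neighborhood of $\mathcal C$, for all $d,w$. In particular, $\gamma^d_{\kappa_\epsilon}(\delta)=O(\delta^2)$ as $\delta\downarrow0$.*

*(ii) $G(\kappa_\epsilon)=\Gamma(k)$, whether this is finite or not.*

*(iii) If the rank condition holds throughout $\mathcal S$, every controller $\kappa$ has $G(\kappa)\ge\Gamma(k)$.*

*Proof.* Let $\pi$ be the smooth nearest-point projection onto $\partial\mathcal C$, defined on a tube around $\partial\mathcal C$. Where $h\neq0$, define $\tilde a$ by

$$Q(x)=Q(\pi x)+\tilde a(x)h(x).\tag{16}$$

Since $Q$ is locally Lipschitz, $\tilde a$ is bounded on a small tube. Replacing $\kappa_\epsilon(x)$ by $\kappa_\epsilon(\pi x)$ changes $Q(x)$ by $O(|b(x)||h(x)|)$. Taylor's formula and (13) therefore show that $\tilde a(x)\to a(x_0)$ whenever $x\to x_0\in\mathcal S$.

(i) Take $H$ from Lemma 2, and put $\Psi(x)=H(x,-\nabla h(x))$. By (13) and Euler's identity, $L_F\Psi=\mathcal LH(x,-\nabla h)+2a\Psi$ on $\mathcal S$. Choose a smooth $\varphi$ equal to $-\frac12\log\Psi$ near $\partial\mathcal C$. Then, for some $\lambda>0$,

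$$a+L_F\varphi\le-3\lambda\quad\text{on }\mathcal S.\tag{17}$$

In the tube, (16) and $Q(\pi x)\ge\epsilon|b(\pi x)|^2$ give

$$\begin{aligned}
e^{-\varphi}\nabla\tilde h\cdot(F_\epsilon+gd)&=Q(\pi x)+(\tilde a+L_{F_\epsilon}\varphi)h+\big(b(\pi x)+O(|h|)\big)\cdot d\\
&\ge\Big[\tfrac12Q(\pi x)+(\tilde a+L_{F_\epsilon}\varphi)h\Big]-h^2-c|d|^2.
\end{aligned}$$

For $x\notin\mathcal C$ close enough to $\mathcal C$, the bracket is at least $2\lambda|h|$. Otherwise, a sequence of points violating this bound would converge to some $x_0\in\partial\mathcal C$. That is impossible if $Q(x_0)>0$, and it contradicts (17) if $x_0\in\mathcal S$.

This proves (15) just outside $\mathcal C$, with $\alpha(s)=\lambda s$ for $s\le0$, and on $\partial\mathcal C$ by continuity. Inside $\mathcal C$, a sufficiently large slope of $\alpha$ suffices, by the last display in the tube and by compactness elsewhere. Integrating (15) gives, for $x(0)\in\mathcal C$ and small disturbances,

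$$|x(t)|_{\mathcal C}\le c\big(\|d\|_\infty^2+\|w\|_\infty\big).\tag{18}$$

(ii) Lemma 1 gives $G:=G(\kappa_\epsilon)\ge\Gamma(k)$. For the reverse inequality we may assume that $\Gamma(k)<\infty$ and $G>0$. Then $G<\infty$ by (18).

Choose $\delta_j\downarrow0$ and trajectories $x_j$ issued from $\mathcal C$, with $d=0$ and $\|w_j\|_\infty\le\delta_j$, such that after a time shift $|x_j(0)|_{\mathcal C}/\delta_j\to G$. Let $-T_j$ be the last time before $0$ at which $x_j\in\mathcal C$. On $[-T_j,0]$, the functions $\eta_j=-h(x_j)/\delta_j$ are nonnegative, and they are uniformly bounded by (18). By (16),

$$\dot\eta_j\le\tilde a(x_j)\eta_j+|\nabla h(x_j)|\le c,\qquad\eta_j(-T_j)=0.\tag{19}$$

Since $G>0$, the $T_j$ are bounded away from zero. Along a subsequence, $T_j\to T_\infty\in(0,\infty]$, and $x_j$ converges locally uniformly on $(-T_\infty,0]$ to a trajectory $x$ of $F_\epsilon$ in $\partial\mathcal C$. Along it $Q=\dot h=0$, so $x$ is a trajectory of $F$ in $\mathcal S$.

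Fix $0<T<T_\infty$, integrate (19) over $[-T,0]$, and pass to the limit. By dominated convergence and (14),

$$G\,|\nabla h(x(0))|\le e^{\int_{-T}^0a}\limsup_j\eta_j(-T)+\Gamma(k)\,|\nabla h(x(0))|.$$

The first term on the right tends to zero as $T\uparrow T_\infty$. If $T_\infty<\infty$, this follows from $\eta_j(-T)\le c(T_j-T)$. If $T_\infty=\infty$, it follows from (17), which gives $\int_{-T}^0a\le c-3\lambda T$. Hence $G\le\Gamma(k)$.

(iii) We may assume that $\kappa$ is safeguarding. Then (13) also holds for $\kappa$, with its own multiplier. Subtracting the two identities and using the rank condition gives $\kappa=k$ on $\mathcal S$. Now apply Lemma 1. ∎

**Remark 3.** Suppose that $k$ satisfies the barrier inequality of [3] with linear $\alpha$. Then $\dot h\ge-\lambda h-c|w|$ near $\mathcal C$, so $\Gamma(k)\le G(k)<\infty$. Under (A), Theorem 2 therefore recovers the quadratic order of [3] from a weaker hypothesis. When the rank condition holds on $\mathcal S$, it also shows that the damping controller achieves a linear gain whenever any controller does.

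### B. Input disturbances

Suppose now that $k$ is $C^\infty$. For $x\in\partial\mathcal C$, define the *order of contact*

$$\nu(x)=\inf\{j\ge1:L^j_{F_\epsilon}h(x)\ne0\}.$$

Then $\nu(x)>1$ exactly on $\mathcal S$. By (16), $\dot h\ge-c|h|$ along $F_\epsilon$ near $\partial\mathcal C$. So $h$ can pass neither from positive values to zero nor from zero to negative values, and every finite value of $\nu$ is odd. The sets $\{\nu\le j\}$ are relatively open. Hence $\nu$ is bounded if it is finite everywhere.

**Theorem 3.** *Assume (A), with $k$ of class $C^\infty$.*

*(i) If $\max_{\partial\mathcal C}\nu=2r+1$ with $1\le r<\infty$, then $\gamma^d_{\kappa_\epsilon}(\delta)=O(\delta^{2+1/r})$ as $\delta\downarrow0$.*

*(ii) Suppose that the rank condition holds at a point $x_0\in\mathcal S$ with $\nu(x_0)=2r+1<\infty$. Then every controller $\kappa$ has a constant $c_\kappa>0$ such that $\gamma^d_\kappa(\delta)\ge c_\kappa\delta^{2+1/r}$ for all small $\delta$.*

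*(iii) If the rank condition holds at the initial point $x_0$ of a singular arc, the same lower bound holds with exponent $2$.*

*Proof.* The function $q=Q\circ\pi$ is smooth and nonnegative on the tube. On a smaller tube, Taylor's formula applied to $q(x-s\nabla q(x))\ge0$, with a fixed small $s>0$, gives Glaeser's inequality $|\nabla q|^2\le cq$. Thus $\sigma=\sqrt q$ is Lipschitz near $\partial\mathcal C$, and

$$|Q-\sigma^2|\le c|h|,\qquad|b|\le c(\sigma+|h|).\tag{20}$$

We take $\delta\le1$, and work on time intervals so short that the trajectories stay in this region.

(i) Let $z$ be any trajectory of $F_\epsilon$ with $z(0)\in\partial\mathcal C$. By compactness, the Taylor polynomial of $h(z(s))$ of degree $2r+1$ has a coefficient of modulus at least $1/c$, uniformly in $z(0)$. The remainder is $O(s^{2r+2})$. Equivalence of norms on polynomials of this degree therefore gives a uniform $t_0>0$ such that

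$$\max_{0\le s\le t}|h(z(s))|\ge t^{2r+1}/c\qquad\text{for }t\le t_0.$$

On the other hand, (20) and Gronwall's inequality give $0\le h(z(s))\le c\int_0^s\sigma(z)^2$. Hence

$$\int_0^t\sigma(z(s))^2ds\ge t^{2r+1}/c\qquad\text{for }t\le t_0.\tag{21}$$

Now consider an excursion of a disturbed trajectory $x$ outside $\mathcal C$. Shift time so that it begins at $t=0$, and take $z(0)=x(0)$. On $[0,t_0]$ we have $|x-z|\le c\delta$, so $|\sigma(x)-\sigma(z)|\le c\delta$. During the excursion, up to time $t_0$, (20) gives

$$\tfrac{d}{dt}h(x)\ge\sigma(x)^2-c\delta\sigma(x)+ch(x)\ge\tfrac14\sigma(z)^2-c\delta^2+ch(x).$$

Integrating and using (21), we find constants $c_1,c_2>0$ with

$$0\ge e^{-ct}h(x(t))\ge c_1t^{2r+1}-c_2\delta^2t.$$

So the excursion ends by time $(c_2\delta^2/c_1)^{1/(2r)}$, which is less than $t_0$ for small $\delta$. The same inequality then bounds its depth by $c\delta^{2+1/r}$.

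(ii), (iii) We may assume that $\kappa$ is safeguarding, since otherwise $\gamma^d_\kappa(0)>0$. Put $e=\kappa-\kappa_\epsilon$. Constants may now depend on $\kappa$. We first show that

$$|e|\le c(\sigma+|h|)\quad\text{near }x_0.\tag{22}$$

By the rank condition, $b|_{\partial\mathcal C}$ is a submersion at $x_0$. Take $x\in\partial\mathcal C$ near $x_0$ with $e(x)\ne0$, and a small $s>\sigma(x)$. Since $|b(x)|\le cs$, there is $x'\in\partial\mathcal C$ with $b(x')=-se(x)/|e(x)|$ and $|x'-x|\le cs$. As $\kappa$ is safeguarding,

$$0\le Q(x')+b(x')\cdot e(x')\le cs^2-s|e(x)|.$$

Dividing by $s$ and letting $s\downarrow\sigma(x)$ proves (22) on $\partial\mathcal C$. Lipschitz continuity extends it to a neighborhood of $x_0$.

Let $z$ be the trajectory of $F_\epsilon$ from $x_0$, and let $\theta>0$ be small. The constants $c$ below depend on neither $\theta$ nor $\delta$. We choose a time $\tau$ as follows.

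- In case (ii), $h(z)=O(t^{2r+1})$ and $Q(z)=O(t^{2r})$, so $\sigma(z)=O(t^r)$ by (20). Put $\tau=(\theta^2\delta)^{1/r}$.
- In case (iii), $\sigma(z)=h(z)=0$ on an initial interval. Put $\tau=\theta^2$.

In both cases, for small $\delta$ we have $\tau\le\theta^2$, and (20) and (22) give

$$\sigma(z)+|b(z)|+|e(z)|\le c\theta^2\delta\quad\text{on }[0,\tau].\tag{23}$$

Fix a unit vector $v\in\mathbb R^m$. Choose $x(0)\in\partial\mathcal C$ with $b(x(0))=\theta\delta v$ and $|x(0)-x_0|\le c\theta\delta$. Apply $\kappa$ with the constant disturbance $d=-\delta v$. The difference $\xi=x-z$ satisfies $|\dot\xi|\le c|\xi|+c\delta$. Hence, on $[0,\tau]$,

$$|\xi-\xi(0)|\le c\theta^2\delta,\qquad|\xi|\le c\theta\delta.$$

Expand $b(x)=b(z)+Db(z)\xi+O(|\xi|^2)$ at times $t$ and $0$, and use (23) and $|z-x_0|\le c\theta^2$. This gives

$$|b(x)-\theta\delta v|\le c\theta^2\delta.$$

By (23) and Lipschitz continuity, we also have $\sigma(x)+|e(x)|\le c\theta\delta$. Therefore, along $x$,

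$$\dot h=Q+b\cdot e+b\cdot d\le c|h|+c\theta^2\delta^2-\theta\delta^2.$$

Fix $\theta$ with $c\theta\le\frac12$. Since $h(x(0))=0$ and $\tau\le1$, comparison gives $h(x(\tau))\le-\frac12e^{-c}\theta\delta^2\tau$. Substituting the two values of $\tau$ proves (ii) and (iii). ∎

**Remark 4.** Suppose that $f,g,h,k$ are analytic, $\Gamma(k)<\infty$, and the rank condition holds on $\mathcal S$. By analyticity, a point with $\nu=\infty$ starts a singular arc. Theorems 2 and 3 then give a complete list of the optimal orders, each attained by $\kappa_\epsilon$.

| Largest order of contact | Optimal order of $\gamma^d(\delta)$ for small $\delta$ |
|---|---|
| $1$ | $0$ |
| $2r+1$, with $1\le r<\infty$ | $\delta^{2+1/r}$ |
| $\infty$ | $\delta^2$ |

In the first row $Q>0$ on $\partial\mathcal C$, which is the known strict case; see [6]. In the other rows, arbitrary gain assignment as in [9] cannot be realized by locally Lipschitz feedback.

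**Example 2.** Consider $\dot x_1=x_2$, $\dot x_2=u$ with $|u|\le1$. The largest controlled invariant subset of $\{|x_1|\le1\}$ is

$$\mathcal C=\big\{x:x_1+\tfrac12(x_2)_+^2\le1,\ -x_1+\tfrac12(-x_2)_+^2\le1\big\}.$$

It is compact and convex, with two corners. The controller $k=\Pi_{[-1,1]}(-x_1-x_2)$ applies full braking on both parabolic parts of the boundary, and the drift points inward on the straight parts. So $k$ is safeguarding.

At interior points of the parabolic parts, any defining function with $\nabla h\ne0$ has $\max_u\dot h=0$ and $L_gh\ne0$. The inequality of [3, Theorem 2] is therefore infeasible there. However, $\mathcal S$ consists of these two disjoint parts, on which $|\dot x_2|=1$, so singular arcs last at most two time units. Hence $\Gamma(k)<\infty$. Theorem 1 gives local ISSf with linear gain, without shrinking $\mathcal C$ or exceeding the input bound.

**Example 3.** We return to (5) with $k=0$. Here $\mathcal S=\{|x|=1,\ B^Tx=0\}$ and $a=\psi$. The rank condition holds because $\nabla h=-x$ is orthogonal to $\nabla b=-B$.

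First let $(J,B)$ be controllable. A trajectory $z$ of $F_\epsilon$ is a positive time-varying multiple of $e^{(J-\epsilon BB^T)t}z(0)$. By observability, $B^Tz$ vanishes to order at most $n-1$, and this order is attained for some unit vector $z(0)$. Since $\dot h=\psi|z|^2h+\epsilon(B^Tz)^2$, we get $r=n-1$. For every smooth $\psi$, the optimal order is thus $\delta^{2+1/(n-1)}$.

Next let $n=3$, $Jx=(-x_2,x_1,0)$, $B=(0,0,1)^T$ and $\psi=\beta x_1-\mu$, with $\beta,\mu\in\mathbb R$. Now $\mathcal S$ is a periodic orbit. By (14) and Theorem 2,

$$\min_\kappa G(\kappa)=\sup_{s}\int_0^\infty e^{-\mu t+\beta(\sin s-\sin(s-t))}\,dt.$$

A linear gain is achievable if and only if $\mu>0$, and the optimal order for input disturbances is then $\delta^2$. This includes the range $\beta>\mu>0$, where $h$ is not a CBF.

## VI. Conclusions

For compact sets of positive reach, we replaced the barrier hypothesis of the ISSf construction by a condition on singular arcs that is necessary and sufficient for a linear gain. For smooth data and unconstrained inputs, we computed the gain of the damping controller against unmatched disturbances, and improved its exponent for input disturbances when the order of contact is finite. Both are optimal among locally Lipschitz controllers under the rank condition.

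All results concern small disturbances. We do not treat noncompact sets, nor decide when a gain worse than linear is achievable, so [3] still covers cases outside our scope. Without the rank condition, $\Gamma(k)$ may depend on $k$, and its minimization over safeguarding controllers is left for future work.
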